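# Learning Stochastic Context-Free Languages up to a Small Symbol Error Rate in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an algorithm that learns every probabilistic context-free grammar from independent positive examples, when the error function is the transportation distance for the normalized Hamming metric. Its output can be coupled with the target so that, on average, at most a fraction $\varepsilon$ of the symbols differ. It needs no parse trees and no distinguishability, determinism or unambiguity assumption. For constant confidence, it uses $\exp((\log(nT|\Sigma|)/\varepsilon)^{O(1)})$ examples and time. Here $n$ is the number of nonterminals in Chomsky normal form, and $T$ bounds the string length with probability $1-\varepsilon/4$. The hypothesis is a larger grammar with discontinuous constituents. For statistical query algorithms, which include ours, quasi-polynomial complexity is necessary at constant $\varepsilon$, even for deterministic automata.

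## 1 Introduction

Probabilistic automata and probabilistic context-free grammars (PCFGs) are standard models of speech, syntax and biological sequences. A basic problem of grammatical inference is to build such models from raw strings.

The known efficient algorithms restrict the target. Thollard and Clark [20] infer the structure of deterministic automata whose states are $\mu$-distinguishable. Such automata are learnable in Kullback-Leibler divergence, given a bound on expected lengths [9], and in variation distance [17]. Some restriction seems unavoidable for these error functions, because small automata encode noisy parities [12]. General PCFGs can be identified in the limit [11], but more effective methods need unambiguity, separation or anchoring conditions [7, 8, 19].

In their discussion of learnability, [20] observe that the difficulty of the problem depends on the error function. The $L_\infty$ distance is so weak that memorizing the sample succeeds, while the Kullback-Leibler divergence is much more demanding. This suggests a question. Is there an error function that forces the learner to generalize, and under which the restrictions on the target can be dropped?

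We answer yes, in quasi-polynomial time, and for all stochastic context-free languages. The error function is the proportion of symbols that must be corrected to turn the output of the hypothesis into the output of the target. We know of no earlier algorithm for general PCFGs under this error function that improves on exponential search through grammars or strings.

Sections 2 to 4 set up the problem. Section 5 describes the algorithm and Section 6 proves it correct. Section 7 gives upper and lower bounds on the complexity.

## 2 Preliminaries

We write $[T]=\{1,\dots,T\}$, and $x_S$ for the restriction of a string $x$ to a set $S$ of positions. Entropy $H$, mutual information $I$ and divergence $\mathrm{KL}$ use natural logarithms.

For two distributions on the same finite product space, $W(\alpha,\beta)$ is the least expected Hamming distance over their couplings. By duality, it is the maximum of $\mathbb E_\alpha f-\mathbb E_\beta f$ over 1-Lipschitz functions $f$.

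A partition of a set of positions is *non-crossing* if there are no $i<j<i'<j'$ with $i,i'$ in one block and $j,j'$ in another.

**Definition 1.** A PCFG in Chomsky normal form has $n$ nonterminals, a start symbol, and rules $A\to BC$ and $A\to\sigma$ with $\sigma\in\Sigma$. Each rule has a probability. The weight of a parse tree is the product of its rule probabilities, and these weights sum to one.

Apart from the probability of the empty string, every PCFG can be put in this form with $n$ linear in its size [1]. In particular, this covers probabilistic automata, deterministic or not.

Except in Sections 4 and 6.5, we fix a length $T\ge2$ of positive probability and condition on it. Thus we have a random parse tree, whose yield $X\in\Sigma^T$ has law $P$.

**Definition 2 (piece).** An *item* is a nonterminal together with a nonempty interval of $[T]$, its span. A *piece* $\alpha$ consists of an item, its *top*, and possibly a second item, its *hole*, whose span is strictly contained in that of the top. Its *scope* $S_\alpha$ is the span of the top minus the span of the hole.

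A set of pieces *occurs* in a tree if all its items are nodes of the tree. It is *separated* if, for any two of its pieces, either the tops have disjoint spans or the top span of one is contained in the hole span of the other.

There are at most $n^2T^4$ pieces. A *filling* of $\alpha$ is a partial parse tree from its top in which only the hole is left unexpanded. Choosing a filling with probability proportional to its weight gives a distribution $P_\alpha$ on $\Sigma^{S_\alpha}$. For a separated set $J$, put $\Pi_J=\bigotimes_{\alpha\in J}P_\alpha$.

**Lemma 1.** *Let $J$ be separated and occur with positive probability. Given that $J$ occurs, the restriction of $X$ to its scopes has law $\Pi_J$. Hence every event $E$ depending only on these positions satisfies*
$$\Pi_J(E)\le P(E)/\Pr(J\text{ occurs}).$$

*Proof.* A tree in which $J$ occurs is specified by one filling for each piece and by the rest of the tree. Since $J$ is separated, these parts share no rule occurrence and can be chosen freely. The weight of the tree is the product of their weights. □

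The next lemma is a form of the classical balanced cutting of parse trees [13].

**Lemma 2.** *Fix a parse tree, a set of $w$ marked positions and an integer $t\ge1$. Some separated set of at most $\max(1,4w/t)$ pieces occurs in the tree, such that the scopes form a non-crossing partition of $[T]$ and each contains at most $t$ marked positions.*

*Proof.* Let $w(v)$ count the marked positions under a node $v$, and put $k(v)=\lceil w(v)/t\rceil-1$. If $v$ has children $v',v''$, then $k(v)\ge k(v')+k(v'')$. Call $v$ heavy if $k(v)\ge1$. Call it a cut node if it is heavy and no child has the same value of $k$.

The subtree of a heavy node $v$ has at most $2k(v)-1$ cut nodes. This follows by induction, according to whether $v$ has zero, one or two heavy children. Deleting the rules at the cut nodes therefore leaves at most $\max(1,4w/t)$ fragments.

A fragment whose top is not heavy is a full subtree with at most $t$ marked positions. Any other fragment follows a path of constant $k$ down to a cut node, which is its only hole. It contains fewer than $t$ marked positions.

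Discard the fragments with empty scope. The others give a separated set of pieces, and separated scopes do not cross. □

## 3 Learning distributions

The learner draws independent strings from the target. Its other information is as follows.

**$\Sigma$ and $n$.** It knows the alphabet and a bound on the number of nonterminals.

**$T$.** It knows a length that is rarely exceeded. A bound on the expected length supplies one by Markov's inequality.

**Rules and probabilities.** These are unknown and arbitrary. Nonterminals may be rare or nearly identical, and a string may have exponentially many parses.

**Parse trees.** These are never observed, and their shape varies from one example to the next.

The last point separates our problem from those with a fixed dependency structure, such as transportation estimates for graphical models [4] or the random hierarchy model [6].

Another line of work predicts the next symbol of a hidden Markov model without separation assumptions [10, 18]. It relies on the small mutual information between past and future. For a PCFG, that information can be linear in $T$.

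## 4 The learning model

We use the $f$-PAC criterion of [20], allowing quasi-polynomial resources. The learner must output, with probability at least $1-\delta$, a hypothesis at error at most $\varepsilon$ from the target. Our error function is the finite-string version of Ornstein's distance, whose asymptotic estimation theory goes back to [16].

**Definition 3 (symbol error rate).** For strings of equal length, let $e(x,y)$ be the fraction of positions where they differ, taken to be $0$ for the empty string. For strings of different lengths, let $e(x,y)=1$. For distributions on $\Sigma^*$, put
$$\bar d(\mathcal D,\mathcal D')=\inf\mathbb E\,e(X,X'),$$
where the infimum is over couplings of $X\sim\mathcal D$ and $X'\sim\mathcal D'$.

This is a metric, equal to $W/T$ on $\Sigma^T$. It bounds the analogous quantity for edit distance, which is the word error rate of speech recognition.

Memorization fails under $\bar d$. Approximating the uniform distribution on $\{0,1\}^T$ within a small constant needs a support of size $2^{\Omega(T)}$, by the volume bound for Hamming balls.

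Small automata also fail as hypotheses. The halves of a random palindrome have mutual information $\Omega(T)$. By Fano's inequality, this persists within a small constant distance. An automaton approximating random palindromes therefore has $2^{\Omega(T)}$ states.

## 5 The SPLICE algorithm

State merging and distributional learning try to identify the states or nonterminals of the target. This is why they need a separation parameter. Our algorithm, SPLICE, instead builds its own constituents, from short to long, using two operations.

The first chooses how to parse a string. It accepts any parse in which small sets of constituents look nearly independent. An accepted parse may be quite different from the true one. However, the two can be drawn on opposite sides of the string, and so they form a planar graph. A separator theorem then turns the local tests into a global bound on dependence.

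The second groups the expansions of a constituent into a few clusters. Within a cluster, a limited amount of dependence on the context can affect only a small fraction of the children. The constituent can then be regenerated from its cluster alone.

We now give the definitions. The parameters $\Lambda,\kappa,\tau,s$ are fixed in Section 6. Put $m=4\kappa$, and let $D$ be the least integer with $\kappa^D\ge T$.

**Definition 4 (cell, split, bundle).** For $0\le j\le D$, a *cell of level $j$* is a nonempty set $c\subseteq[T]$ of size at most $\kappa^j$ that is a union of at most $D-j+1$ intervals. Cells of different levels are regarded as distinct. The *root* is $[T]$ at level $D$.

A *split* of a cell $c$ of level $j\ge1$ is a non-crossing partition of $c$ into at most $\max(1,4|c|/\kappa^{j-1})$ cells of level $j-1$, its children.

A *bundle* is a nonempty set of at most $m$ cells of one level. In particular, a split is a bundle.

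For every cell $c$, the algorithm defines two functions of $x_c$: an *expansion* $Y_c$ and a *label* $Z_c$. At level 0, both are the letter in $c$. At higher levels, $Y_c$ is either a failure symbol $\bot$ or a pair $(\pi,(Z_{c'})_{c'\in\pi})$, where $\pi$ is a split of $c$. In the latter case, the *derivation* of $c$ consists of $c$ and the derivations of the cells of $\pi$. The label $Z_c$ is the cluster containing $Y_c$, or $\bot$ if there is none.

For a bundle $N$, write $Y_N=(Y_c)_{c\in N}$. Let $p_N$ be its law under $P$ and $\hat p_N$ its empirical law. We abbreviate $p_{\{c\}}$ to $p_c$.

**Definition 5 (admissible split).** A split $\pi$ of a cell of level $j$ is *admissible* for $x$ if no child has label $\bot$, and every bundle $N$ of cells taken from the children's derivations satisfies
$$\hat p_N(Y_N(x))+\tau\ \le\ \Lambda^{10j|N|}\prod_{c\in N}\hat p_c(Y_c(x)).\tag{1}$$
A bundle may combine cells from the derivations of different children.

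**Definition 6 (concentration).** A distribution $\rho$ on a product of at most $m$ finite sets is *concentrated* if every distribution $\alpha$ satisfies
$$W(\alpha,\rho)\le4\sqrt m\,\big(\mathrm{KL}(\alpha\|\rho)+5\ln m\big).\tag{2}$$

Clusters are found using the following lemma, proved in Section 6.4.

**Lemma 3.** *Let $m\ge10^4$. Let $\rho$ be a distribution on a product of at most $m$ finite sets, given as a table of rationals. Suppose $\mathrm{KL}(\rho\|\xi)\le m^{3/2}/4$ for some product distribution $\xi$. In time polynomial in $2^m$ and the size of the table, one can find a set $K$ such that $\rho(K)\ge e^{-3m^2}$ and $\rho(\cdot\mid K)$ is concentrated.*

We will also use a consequence of the planar separator theorem.

**Lemma 4 ([14]).** *There is a constant $c_0$ such that every planar graph with $v$ vertices has a set of at most $c_0v/\sqrt m$ vertices whose removal leaves components of at most $m$ vertices.*

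**Algorithm 1: SPLICE**

*Data:* $\Sigma,n,T,\varepsilon,\delta$ and examples from $P$.

*Result:* a distribution $Q$ on $\Sigma^T$.

For $j=0,\dots,D$:

1. If $j\ge1$, define $Y_c(x)$ for each cell of level $j$ using the first admissible split in a fixed order. If none is admissible, put $Y_c(x)=\bot$.
2. Draw $s$ fresh examples and compute $\hat p_N$ for all bundles of level $j$.
3. If $1\le j<D$, do the following for each cell $c$ of level $j$ and each split $\pi$ of $c$.
   - Let $R$ be the set of values $y=(\pi,z)$ with $\hat p_c(y)\ge2\tau$.
   - While $\hat p_c(R)\ge\Lambda^{-m-3}$, apply Lemma 3 to $\hat p_c(\cdot\mid R)$, viewed as a law on label tuples $z$. Declare the resulting set $K\subseteq R$ a cluster of $c$, and remove it from $R$.

Return the following generator $Q$. Draw the root's expansion from $\hat p_{\rm root}(\cdot\mid Y_{\rm root}\ne\bot)$. Expand each cell $c$ with label $K$ independently according to $\hat p_c(\cdot\mid K)$, until only letters remain.

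## 6 Analysis of the algorithm

Let $0<\varepsilon,\delta<1$, and let $c_1\ge100$ be a sufficiently large absolute constant. Set
$$L=\lceil\log_2T\rceil,\qquad \Lambda=\lceil100\,n^2|\Sigma|\,T^{2L+4}/\varepsilon\rceil,\qquad \ell=\ln\Lambda,$$
$$\kappa=\lceil(c_1L^2\ell/\varepsilon)^2\rceil,\qquad \tau=2^{-11m^4},\qquad s=\lceil\tau^{-2}(6m^4+\ln(2/\delta))\rceil .$$
Then $D\le L$ and $\sqrt m\ge200D\ell$. There are at most $(D+1)T^{2D+2}$ cells. The numbers of cells and of pieces are therefore both at most $\Lambda/100$, and a cell has at most $\Lambda^m$ splits.

**Theorem 1.** *Let $P$ be the law of a PCFG in Chomsky normal form with at most $n$ nonterminals, conditioned on length $T$. With probability at least $1-\delta$, SPLICE returns $Q$ with $\bar d(P,Q)\le\varepsilon$. It uses $e^{O(m^4)}(\log(2/\delta))^{O(1)}$ examples and time, where*
$$m=O\big(\varepsilon^{-2}\log^8(nT|\Sigma|/\varepsilon)\big).$$

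We first bound the sizes of the tables. We then show that almost every string is parsed, and finally that each level adds little error.

### 6.1 Estimating the probabilities

**Lemma 5.** *With probability at least $1-\delta$, the following statements hold.*

1. *Every bundle $N$ and value $y$ satisfy $|\hat p_N(y)-p_N(y)|\le\tau$.*
2. *Every call to Lemma 3 satisfies its hypothesis.*
3. *Every cell has at most $e^{4m^2}$ labels other than $\bot$, and there are at most $e^{6m^4}$ pairs $(N,y)$ in all.*

*Proof.* Suppose the statements hold before round $j$. There are then at most $\Lambda(\Lambda^me^{4m^3}+1)\le e^{5m^3}$ pairs $(c,y)$ of level $j$. Hence there are at most $e^{5m^4}$ pairs $(N,y)$ of that level.

The functions $Y_c$ are fixed before the examples of the round are drawn. By Hoeffding's inequality, each pair violates statement 1 with probability at most $\delta e^{-6m^4}$. Over all rounds, these probabilities sum to at most $\delta$.

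Assume statement 1 at level $j$, where $1\le j<D$. Fix a cell $c$ and a split $\pi$. If $Y_c(x)=(\pi,z)$, then the tuple $y=Y_\pi(x)$ passes (1), so
$$p_\pi(y)\le\Lambda^{10Dm}\prod_{c'\in\pi}\hat p_{c'}(y_{c'}).$$
Summing over these tuples gives $p_c(\pi,z)\le\Lambda^{10Dm}\xi(z)$, where $\xi$ is the product of the empirical label laws of the children.

On $R$ we have $\hat p_c\le2p_c$. Thus, whenever Lemma 3 is called,
$$\mathrm{KL}\big(\hat p_c(\cdot\mid R)\,\|\,\xi\big)\le\ln2+(10Dm+m+3)\ell\le12Dm\ell\le m^{3/2}/4 .$$
Each cluster has empirical mass at least $\Lambda^{-m-3}e^{-3m^2}\ge e^{-4m^2}$, which bounds the number of labels. At level 0 there are only $|\Sigma|$ labels. □

From now on we fix samples satisfying Lemma 5. Probabilities refer to a new parse tree and its yield $X$. We will use the bound $\tau e^{6m^4}\le\Lambda^{-3}$.

### 6.2 Existence of admissible splits

Let $\Omega$ be the event that the following four conditions hold.

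**(a)** Every nonempty set $J$ of pieces occurring in the tree satisfies $\Pr(J\text{ occurs})\ge\Lambda^{-4|J|}$.

**(b)** Let $N$ be a bundle, and let $J$ be a separated set of at most $|N|$ pieces that occurs in the tree and whose scopes cover the cells of $N$. Then $y=Y_N(X)$ satisfies
$$p_N(y)\le\Lambda^{5|N|}\,\Pi_J(Y_N=y).$$

**(c)** Every bundle satisfies $p_N(Y_N(X))\ge2\tau$.

**(d)** No cell of level $1,\dots,D-1$ has both $Y_c(X)\ne\bot$ and $Z_c(X)=\bot$.

**Lemma 6.** *We have $\Pr(\Omega)\ge1-1/\Lambda$. On $\Omega$, every cell has $Y_c(X)\ne\bot$.*

*Proof.* Condition (a) fails with probability at most $\sum_{k\ge1}(\Lambda/100)^k\Lambda^{-4k}\le\Lambda^{-3}$.

For (b), fix $N$ and $J$ with $|N|=k$, and condition on the occurrence of $J$. By Lemma 1, the violating values have total probability at most $\sum_y\Lambda^{-5k}p_N(y)=\Lambda^{-5k}$. There are at most $(\Lambda/100)^{2k}$ such pairs $(N,J)$. So (b) fails with probability at most $\Lambda^{-3}$.

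Condition (c) fails with probability at most $2\tau e^{6m^4}\le2\Lambda^{-3}$.

For a given cell, the unclustered values other than $\bot$ have true mass at most $\Lambda^m\Lambda^{-m-3}+3\tau e^{6m^4}\le4\Lambda^{-3}$. Summing over cells handles (d) and proves the first claim.

We prove the second claim by induction on the level. It is clear at level 0. Let $c$ have level $j\ge1$. Apply Lemma 2 to the true tree, with the positions of $c$ marked and $t=\kappa^{j-1}$. Intersecting $c$ with a scope increases its number of intervals by at most one. The nonempty sets $S_\alpha\cap c$ therefore form a split $\pi$. By induction and (d), no child has label $\bot$.

Let $N$ be a bundle to be tested. Divide it into nonempty parts $N_\alpha$, $\alpha\in J$, according to the scope containing each cell. Below, all laws are evaluated at the values taken on $X$. Using (c), then (b), then Lemma 1 with (a) for each single piece, we obtain
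$$\hat p_N+\tau\ \le\ 2p_N\ \le\ 2\Lambda^{5|N|}\prod_{\alpha\in J}P_\alpha(Y_{N_\alpha})\ \le\ 2\Lambda^{9|N|}\prod_{\alpha\in J}p_{N_\alpha}.$$

If $N$ has level $j-1$, each $N_\alpha$ is a single child $c'$, and (c) gives $p_{c'}\le2\hat p_{c'}$. Otherwise $N_\alpha$ passed test (1) when that child chose its own split. In both cases,
$$p_{N_\alpha}\le2\Lambda^{10(j-1)|N_\alpha|}\prod_{c'\in N_\alpha}\hat p_{c'} .$$
Since $2^{1+|N|}\le\Lambda^{|N|}$, inequality (1) follows. So $\pi$ is admissible. □

### 6.3 The error of one level

The algorithm takes the first admissible split, which need not be the one just constructed. We now show that any such choice is adequate.

Condition on $\Omega$. For $0\le j<D$, the cells of level $j$ in the root's derivation form a partition $\omega_j$ of $[T]$. It is non-crossing, because a non-crossing refinement of each block of a non-crossing partition is again non-crossing. Definition 4 gives $|\omega_j|\le|\omega_{j+1}|+4T/\kappa^j$, with $|\omega_D|=1$. Hence
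$$|\omega_j|\le1+8T/\kappa^j\le9T/\kappa^j.$$

Let $C_j$ be the string of length $T$ that records, at each position, the cell of $\omega_j$ containing it and the label of that cell. We identify $C_0$ with $X$. Let $\mathcal C_j$ be the law of $C_j$ given $\Omega$.

Let $G_j$ be the generator's step from level $j$ to level $j-1$. It does not increase $W$, since a labelled cell common to two inputs can be expanded identically in both.

**Lemma 7.** *For $1\le j<D$,*
$$W(\mathcal C_{j-1},\,\mathcal C_jG_j)=O\big(T(D\ell+\ln m)/\sqrt\kappa\big),$$
*with an absolute implied constant.*

*Proof.* Write $\omega=\omega_j$ and $u=9T/\kappa^j$.

*Step 1: comparing the two parses.* Mark the first position of each maximal interval of each cell of $\omega$. There are at most $Du$ marks. Apply Lemma 2 to the true tree with $t=1$, obtaining a set $J$ of at most $4Du$ pieces. Each scope has at most two intervals and at most one mark, so it meets at most three cells of $\omega$.

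Join a cell of $\omega$ to a piece of $J$ when the cell meets the scope. This bipartite graph has at most $5Du$ vertices, and it is planar. To see this, place the positions on a line. Draw the cells as disjoint stars above the line and the scopes as disjoint stars below it. This is possible because both partitions are non-crossing.

Apply Lemma 4. Discard every cell in the separator and every cell adjacent to a piece in the separator. At most $15c_0Du/\sqrt m$ cells are discarded. Grouping the remaining cells by component gives bundles $N_1,\dots,N_r$ such that no scope meets two bundles. Let $J_g$ be the set of pieces whose scopes meet $N_g$.

All these choices can be made as functions of $B=(\omega,J)$. Counting the values of $B$ gives $H(B)\le5Du\ell$.

*Step 2: bounding the dependence.* Let $Y$ and $Z$ list the expansions and labels of the retained cells. Fix values $b,y$ with $\Pr(\Omega,B=b,Y=y)>0$. The pieces and bundles are then fixed, and
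$$
\begin{aligned}
\Pr(\Omega,B=b,Y=y)&\le\prod_g\Pi_{J_g}(Y_{N_g}=y_{N_g})\\
&\le\Lambda^{4|J|}\prod_gp_{N_g}(y_{N_g})\\
&\le\Lambda^{4|J|+10Du}\prod_{c\text{ retained}}\hat p_c(y_c).
\end{aligned}
$$
For the first line, the event implies that $J$ occurs and that each fixed function $Y_c$ takes the value $y_c$. Lemma 1 applies, and the sets $J_g$ are disjoint. The second line uses Lemma 1 and condition (a). The third uses test (1) at the root.

Divide by $\Pr(\Omega,B=b)$, take logarithms and average given $\Omega$. This yields
$$\mathbb E\,\mathrm{KL}\Big(\mathrm{Law}(Y\mid B)\,\Big\|\,\bigotimes_c\hat p_c\Big)\le\ln2+26Du\ell+H(B)\le32Du\ell .$$
Each $Z_c$ is a function of $Y_c$, so the chain rule gives
$$\mathbb E\,\mathrm{KL}\Big(\mathrm{Law}(Y\mid B,Z)\,\Big\|\,\bigotimes_c\hat p_c(\cdot\mid Z_c)\Big)\le32Du\ell.\tag{3}$$

*Step 3: coupling.* Given $(B,Z)$, the step $G_j$ expands the retained cells according to the product in (3). We couple this product with $Y$ one cell at a time, following Marton [15]. At cell $c$, couple $\hat p_c(\cdot\mid Z_c)$ optimally with the law of $Y_c$ given $B$, $Z$ and the earlier coordinates of $Y$.

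The two expansions lie in one cluster, so they use the same split. By (2), (3) and the chain rule, the expected total number of differing child labels is at most
$$4\sqrt m\,(32Du\ell+5u\ln m).$$
Each child covers at most $\kappa^{j-1}$ positions.

Extend each side of the coupling to the discarded cells by its own conditional law. Each discarded cell covers at most $\kappa^j$ positions. Therefore
$$W(\mathcal C_{j-1},\mathcal C_jG_j)\le4\sqrt m\,\kappa^{j-1}u\,(32D\ell+5\ln m)+15c_0D\kappa^ju/\sqrt m .$$
Substituting $\kappa^ju=9T$ and $m=4\kappa$ proves the lemma. □

*Proof of the error bound in Theorem 1.* The law $\mathcal C_0$ is within variation distance $1/\Lambda$ of $P$. By Lemmas 5 and 6, the generator's root expansion is within variation distance $3/\Lambda$ of the root expansion given $\Omega$.

The steps $G_j$ do not increase $W$, so the errors of the levels add:
$$\bar d(P,Q)\le\frac4\Lambda+O\!\left(\frac{D^2\ell+D\ln m}{\sqrt\kappa}\right).$$
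The first term is at most $\varepsilon/25$. Since $\ln m=O(\ell+\ln c_1)$, the second is $O(\varepsilon\ln c_1/c_1)$. This is at most $\varepsilon/2$ when $c_1$ is large. □

### 6.4 Computing the clusters

Austin [3] proved that a measure of bounded total correlation is close to a mixture of few concentrated measures. His proof is not constructive. Lemma 3 obtains a weaker kind of concentration by an algorithm. The removal of coordinates and the decrement of dual total correlation below are his ideas. We drive the decrement by a quadratic form, which can be tested efficiently.

*Proof of Lemma 3.* For a random tuple $V$, define
$$\mathrm{TC}(V)=\sum_iH(V_i)-H(V),\qquad \mathrm{DTC}(V)=H(V)-\sum_iH(V_i\mid V_{-i}).$$
Both are nonnegative, and their sum is $\sum_iI(V_i;V_{-i})$. Moreover, $\mathrm{TC}(\rho)\le\mathrm{KL}(\rho\|\xi)\le m^{3/2}/4$.

*Step 1: removing coordinates.* Removing coordinate $i$ lowers TC by $I(V_i;V_{-i})$. Remove coordinates as long as some remaining one has this quantity above $m/4$. At most $\sqrt m$ are removed, and the remaining marginal has DTC at most $m^2/4$.

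By trying all subsets and computing DTC approximately, we therefore find a marginal $\rho'$ that omits at most $\sqrt m$ coordinates and has $\mathrm{DTC}(\rho')\le m^2/2$. Let $U$ be its support, and put $\gamma=1/(4|U|2^m)$.

*Step 2: descent.* For a distribution $\nu$ on $U$ and $V\sim\nu$, set
$$F(\nu)=\mathrm{DTC}(\nu)+\tfrac12\mathrm{KL}(\nu\|\rho'),\qquad \mathcal E(g)=\sum_i\mathbb E\,\mathrm{Var}(g(V)\mid V_{-i}).$$
Starting from $\nu=\rho'$, test whether
$$\mathrm{Var}_\nu(g)\le4\mathcal E(g)+\gamma\sum_{v\in U}g(v)^2\quad\text{for all }g:U\to\mathbb R.\tag{4}$$
This asks whether a rational quadratic form is positive semidefinite. In polynomial time we either confirm it or find a rational $g$ that violates it.

In the latter case, scale $g$ so that $\max|g|=1/4$, and then subtract its mean. Now $|g|\le1/2$ and $\mathrm{Var}(g)>\max(4\mathcal E(g),\gamma/16)$.

Let $\zeta$ be a random sign with $\Pr(\zeta=\pm1\mid V)=(1\pm g(V))/2$. It is unbiased, and the conditional laws of $V$ are $\nu_\pm=(1\pm g)\nu$. The chain rule gives
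$$\tfrac12\big(F(\nu_+)+F(\nu_-)\big)=F(\nu)-\tfrac12I(V;\zeta)+\sum_iI(V_i;\zeta\mid V_{-i}).$$
Let $\psi(a)=\frac12[(1+a)\ln(1+a)+(1-a)\ln(1-a)]$. On $[-\frac12,\frac12]$ we have $1\le\psi''\le4/3$. Consequently,
$$I(V;\zeta)=\mathbb E\psi(g)\ge\tfrac12\mathrm{Var}(g),$$
$$\sum_iI(V_i;\zeta\mid V_{-i})=\sum_i\mathbb E\big[\psi(g)-\psi(\mathbb E[g\mid V_{-i}])\big]\le\tfrac23\mathcal E(g).$$
So one of $\nu_\pm$ lowers $F$ by at least $\mathrm{Var}(g)/12\ge\gamma/192$.

To control the size of the numbers, round both candidates to distributions on $U$ with a fixed common denominator. The function $F$ is a linear combination of at most $m+1$ entropies and a linear form. A denominator polynomial in $2^m$ and the input size therefore changes it by at most $\gamma/1000$. Evaluate $F$ to the same precision and keep the better candidate.

Each step gains at least $\gamma/500$. Since $F\ge0$, we reach (4) within $250m^2/\gamma$ steps. The final $\nu$ has $\mathrm{KL}(\nu\|\rho')\le2F(\nu)\le m^2$.

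*Step 3: concentration of $\nu$.* We adapt the standard passage from a Poincaré inequality to exponential moments [2]. Let $f$ be 1-Lipschitz, with median $0$ under $\nu$. Put $\theta=1/(4\sqrt m)$, $h=e^{\theta\max(f,0)/2}$ and $g=h-1$.

Since $g$ vanishes with probability at least $1/2$, we have $\mathbb Eg^2\le2\mathrm{Var}(g)$. Changing one coordinate changes $h$ by at most $\theta/2$ times the larger of its two values. Hence
$$\mathcal E(g)\le(m\theta^2/4)\,\mathbb Eh^2=\mathbb Eh^2/64.$$
Also $g^2\le e^{\theta m}\le2^m$. By (4),
$$\mathbb Eh^2\le2+2\mathbb Eg^2\le3+\tfrac14\mathbb Eh^2 .$$
Thus $\mathbb E_\nu e^{\theta f}\le4$, and the same holds for $-f$.

The inequality $\mathbb E_\alpha\varphi\le\mathrm{KL}(\alpha\|\nu)+\ln\mathbb E_\nu e^\varphi$ and duality now give, for all $\alpha,\beta$,
$$W(\alpha,\beta)\le4\sqrt m\,\big(\mathrm{KL}(\alpha\|\nu)+\mathrm{KL}(\beta\|\nu)+3\big).\tag{5}$$

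*Step 4: passing to a set.* Let $r=\nu/\rho'$. Under $\nu$, the event $r<1/8$ has probability at most $1/8$. The negative part of $\ln r$ has mean at most $1/e$, so its positive part has mean at most $m^2+1$. By Markov's inequality, $r\ge2^{3m^2+3}$ has probability at most $1/2$.

One of the $3m^2+6$ sets $K'=\{2^i\le r<2^{i+1}\}$, with $-3\le i\le3m^2+2$, therefore has $\nu(K')\ge1/(8m^2+16)$. For this set,
$$\rho'(K')\ge\frac{2^{-3m^2-3}}{8m^2+16}\ge e^{-3m^2},\qquad \rho'(\cdot\mid K')\le17m^2\,\nu .$$

Let $K$ be the inverse image of $K'$ in the support of $\rho$. Given $\alpha$ supported on $K$, apply (5) to its marginal and to $\rho'(\cdot\mid K')$. The omitted coordinates cost at most $\sqrt m$. We obtain
$$W(\alpha,\rho(\cdot\mid K))\le\sqrt m+4\sqrt m\,\big(\mathrm{KL}(\alpha\|\rho(\cdot\mid K))+2\ln(17m^2)+3\big).$$
For $m\ge10^4$, this implies (2). □

### 6.5 Learnability over $\Sigma^*$

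**Theorem 2.** *Let $\mathcal D$ be a distribution on $\Sigma^*$ that, conditioned on nonempty strings, is generated by a PCFG in Chomsky normal form with at most $n$ nonterminals. Let $T\ge2$ satisfy $\Pr_{\mathcal D}(|x|>T)\le\varepsilon/4$. Given $\Sigma,n,T,\varepsilon,\delta$ and independent examples, one can compute a hypothesis $Q$ such that $\bar d(\mathcal D,Q)\le\varepsilon$ with probability at least $1-\delta$. The number of examples and the time are at most*
$$\exp\big((\log_2(2nT|\Sigma|)/\varepsilon)^{O(1)}\big)\,(\log(2/\delta))^{O(1)}.$$

*Proof.* Call a length $t\le T$ frequent if its probability is at least $\varepsilon/(4T+4)$. Draw enough examples that two properties hold with probability $1-\delta/2$:

- The empirical law of $\min(|x|,T+1)$ has variation error at most $\varepsilon/4$.
- Every frequent length has enough examples for Theorem 1, with parameters $\varepsilon/4$ and $\delta/(2T)$.

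By Chernoff bounds, this costs an additional factor polynomial in $T/\varepsilon$. Given their lengths, the examples are independent draws from the conditional laws.

Run SPLICE on every length from $2$ to $T$ that has enough examples. Lengths 0 and 1 are learned by counting. The hypothesis draws a length from the empirical law and uses the model for that length, or an arbitrary string if there is none.

Long strings, infrequent lengths, the error in the length law and the errors of the models each contribute at most $\varepsilon/4$. □

On $\Sigma^T$, variation distance is at most $T\bar d$. At accuracy well below $1/T$, the noisy parity obstruction of [12] therefore returns. A bound polynomial in $1/\varepsilon$ and quasi-polynomial in $n$ and $T$ should not be expected.

## 7 Algorithm complexity

SPLICE draws $(D+1)s$ examples. Computing all expansions and labels on one string means examining at most $\Lambda$ cells, $\Lambda^m$ splits per cell and $\Lambda^m$ bundles per split. By Lemma 5, the tables have at most $e^{6m^4}$ entries, and Lemma 3 is called at most $e^{4m^2}$ times per cell.

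The total is $e^{O(m^4)}(\log(2/\delta))^{O(1)}$. A run that exceeds this bound has failed Lemma 5 and can be stopped. Since $\ell=O(\log^2(nT|\Sigma|/\varepsilon))$, the stated bound on $m$ follows. This completes the proof of Theorem 1.

The hypothesis is an acyclic grammar whose nonterminals are labelled cells. The inside algorithm computes $Q(x)$ exactly, in time polynomial in the size of this grammar.

SPLICE uses its examples only to estimate probabilities within $\tau$, so it is a statistical query algorithm. Such an algorithm asks for expectations of functions with values in $[-1,1]$ and receives answers accurate to a stated tolerance. No algorithm of this kind can be polynomial.

**Theorem 3.** *For infinitely many $n$, there is a family of deterministic probabilistic automata over $\{0,1\}$, each with at most $n$ states and generating strings of one common length at most $n$, with the following property. If an algorithm learns the family to $\bar d$-error $1/50$ with probability $2/3$, using $q$ statistical queries of tolerance $1/q$, then $q\ge n^{\Omega(\log n)}$.*

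The construction adapts the code-based examples used for prediction in [18]. The query bound is the Fourier argument of [5].

*Proof.* Let $k$ be large and even. By the Gilbert-Varshamov bound, there is a linear code $\Gamma\subseteq\mathbb F_2^k$ of dimension $k/2$ whose dual has distance at least $k/10$.

For a secret $\sigma\in(\mathbb F_2^k)^k$, let $P_\sigma$ be uniform on the sequences $(a_i,b_i)_{i\le k}$, with $a_i\in\mathbb F_2^k$ and $b_i\in\mathbb F_2$, that satisfy
$$(b_i+\langle\sigma_i,a_i\rangle)_{i\le k}\in\Gamma .$$
Write each pair $(a_i,b_i)$ as its Hadamard codeword of length $2^{k+1}$. Distinct codewords differ in exactly half of their positions.

A deterministic automaton generates the resulting distribution by remembering $i$, the partial syndrome and the current prefix of a codeword. The number of states and the string length are both at most $n=2^{3k}$.

Suppose that $\sigma_i\ne\sigma'_i$ for every $i$. Under $P_{\sigma'}$, the vector $(b_i+\langle\sigma_i,a_i\rangle)_i$ is uniform. It lies within distance $k/10$ of $\Gamma$ with probability at most $2^{k/2+0.47k-k}=o(1)$. Hence $\bar d(P_\sigma,P_{\sigma'})\ge1/20-o(1)>2/50$. A fixed hypothesis is therefore accurate for at most a fraction $k2^{-k}$ of the secrets.

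Let $P_*$ be the uniform law on all sequences of pairs. The density of $P_\sigma$ with respect to $P_*$ is
$$\sum_{v\in\Gamma^\perp}(-1)^{\sum_iv_i(b_i+\langle\sigma_i,a_i\rangle)}.$$
For $v\ne0$ and random $\sigma$, the corresponding term is uniform over at least $2^{k^2/10}$ distinct characters. By Parseval's identity and the Cauchy-Schwarz inequality, every query $\varphi$ satisfies
$$\mathbb E_\sigma\big(\mathbb E_{P_\sigma}\varphi-\mathbb E_{P_*}\varphi\big)^2\le2^{k-k^2/10}.$$

Fix the algorithm's random bits and answer all its queries according to $P_*$. The answers are valid for all but a fraction $q^32^{k-k^2/10}$ of the secrets, and the resulting hypothesis does not depend on the secret. If $q\le2^{k^2/40}$, the success probability for a random secret is thus $o(1)$. □

## 8 Conclusion and further work

The choice of error function determines which assumptions a learner needs. Under the symbol error rate, every stochastic context-free language is learnable from strings alone, in time quasi-polynomial in the grammar size and the string length for each fixed accuracy. For statistical query algorithms, quasi-polynomial is the right order of growth, up to the power of the logarithm.

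The result has limits. Its exponents are far too large for practical use. It approximates the distribution without recovering the target's rules or trees, and its outputs are only guaranteed to be close to grammatical strings on average.

Closing the gap between Theorems 1 and 3 is one open problem. Another is the extension to mildly context-sensitive grammars. There, two parses of a string need not form a planar graph, so the proof of Lemma 7 does not apply.
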